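\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\us}{\underline{\sigma}}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{A criterion for the convergence of Gaussian convex hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X_n\}$ be a centered Gaussian sequence in a separable Banach space such that $X_n\Rightarrow X$. Davydov and Paulauskas proved that, if the covariances decay at large lags, the sets
$$
(2\ln n)^{-1/2}\co\{X_1,\ldots,X_n\}
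$$
converge almost surely to the concentration ellipsoid of $X$. We replace the decay by a necessary and sufficient condition. In each direction in which $X$ is non-degenerate, one must be able to keep $n^{1-o(1)}$ of the first $n$ standardized terms so that, for $0\le r\le1$, those having correlation at least $r$ with any given one of them number at most $n^{1-r+o(1)}$ and have expected maximum at most $(1-r+o(1))\sqrt{2\ln n}$. For monotone correlations the first bound alone is the criterion. The condition is also equivalent to the convergence of the sample itself, without taking convex hulls. A second criterion requires only tightness of the marginal laws, the ellipsoid being replaced by explicit convex sets.
\end{abstract}

\section{Introduction and formulation of results}

Throughout, $\BB$ is a separable Banach space, $\BB^*$ is its dual, and $\{X_n\}$ is a centered, jointly Gaussian sequence in $\BB$. We write $d$ for the Hausdorff distance, in which all convergence of compact sets is understood, and $M_A(\theta)=\sup_{x\in A}\langle x,\theta\rangle$ for the support function of $A$. A centered Gaussian element $X$ has a reproducing kernel Hilbert space $(H,|\cdot|_H)$. Its unit ball $\EE$, the concentration ellipsoid of $X$, is compact in $\BB$, and $M_\EE(\theta)$ equals the standard deviation $\sigma(\theta)$ of $\langle X,\theta\rangle$. The same objects for $X_k$ are denoted by $\EE_k$ and $\sigma_k(\theta)$. Put
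$$
W_n=\co\{X_1,\ldots,X_n\},\qquad b(t)=\sqrt{2\ln t},\quad t\ge1 .
$$

For independent copies of $X$, Goodman's theorem \cite{Go} gives
\begin{equation}\label{lln}
\frac1{b(n)}W_n\to\EE\quad\text{a.s.}
\end{equation}
This was extended to weakly dependent processes and fields with a common marginal law in \cite{DD,DP14}. Davydov and Paulauskas \cite[Theorem 1]{DP} then proved (\ref{lln}) when $X_n\Rightarrow X$ (weak convergence) and
\begin{equation}\label{decay}
E\langle X_n,\theta\rangle\langle X_m,\theta\rangle\to0\quad\text{as } n,m,|n-m|\to\infty,\quad\text{for all }\theta\in\BB^* .
\end{equation}
Their examples show that neither assumption can simply be omitted. Davydov \cite{Dav} has since shown that, without weak convergence, every centrally symmetric convex compact set occurs as a limit. For real stationary sequences, Novikov \cite{No} examined whether decay in the Ces\`aro sense is enough.

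We determine exactly which dependence is compatible with (\ref{lln}), and then remove the assumption of weak convergence in favour of tightness.

Let $\xi_k$ be jointly Gaussian $N(0,1)$ variables with correlations $\rho_{ij}$. For a finite set of indices $S$ put
$$
w(S)=E\max_{k\in S}\xi_k,\qquad S(i,r)=\{j\in S:\ \rho_{ij}\ge r\},
$$
with $w(\emptyset)=0$. We call $S$ \emph{$\ve$-dispersed} if $|S|\ge2$ and, for all $i\in S$ and $r\in[0,1]$,
\begin{equation}\label{disp}
|S(i,r)|\le|S|^{1-r+\ve},\qquad w(S(i,r))\le(1-r+\ve)\,b(|S|).
\end{equation}
Both inequalities are automatic for $r\le\ve$. Once a direction $\theta\in\BB^*$ is fixed, these notions refer to $\xi_k=\langle X_k,\theta\rangle/\sigma_k(\theta)$, and $T_n$ denotes the set of $k\le n$ with $\sigma_k(\theta)>0$.

\begin{teo}\label{main}
Let $\{X_n\}$ be a centered Gaussian sequence in $\BB$ with $X_n\Rightarrow X$, and let $\EE$ be the concentration ellipsoid of $X$. The following statements are equivalent.
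\begin{itemize}
\item[\rm(a)] $b(n)^{-1}W_n\to\EE$ a.s.
\item[\rm(b)] For every $\theta$ with $\sigma(\theta)>0$, every $\ve>0$ and all large $n$, the set $T_n$ contains an $\ve$-dispersed set with at least $n^{1-\ve}$ elements.
\item[\rm(c)] $b(n)^{-1}\{X_1,\ldots,X_n\}\to\EE$ a.s.
\item[\rm(d)] For every open convex set $G\subset\BB$ which meets $\EE$, a.s.
$$
\lim_{n\to\infty}\frac{\ln|\{k\le n:\ X_k\in b(n)G\}|}{\ln n}=1-\inf_{x\in G\cap\EE}|x|_H^2 .
$$
\end{itemize}
\end{teo}

Under (\ref{decay}), take for $S$ the integers in $(n/2,n]$. The sets $S(i,\ve)$ have bounded size, so (b) holds. Theorem \ref{main} thus contains the theorem of \cite{DP} and adds (c) and (d) to its conclusion.

The core of the theorem is the real case, which we prove for triangular arrays.

\begin{prop}\label{real}
For each $n$ let $(\xi_k)_{k\in T_n}$ be a Gaussian vector with $N(0,1)$ coordinates, where $T_n$ are arbitrary finite sets with $|T_n|\to\infty$. Then $w(T_n)\sim b(|T_n|)$ if and only if, for every $\ve>0$ and all large $n$, the set $T_n$ contains an $\ve$-dispersed set with at least $|T_n|^{1-\ve}$ elements.
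\end{prop}

Chatterjee \cite{Ch} calls such arrays extremal, and Chatterjee, Dembo and Ding \cite{CDD} asked for a necessary and sufficient condition for extremality. Proposition \ref{real} gives one for fields of constant variance. Gao and Stoev \cite{GS} characterized the much stronger property that all growing subfamilies are extremal.

Condition (\ref{disp}) still contains expected maxima. However, it asks only for \emph{upper} bounds on neighbourhoods of a point, whereas (\ref{lln}) is a sharp global \emph{lower} bound. This leads to conditions which involve nothing but counting. Say that $(C_f)$ holds if for every $\theta$ with $\sigma(\theta)>0$ there are sets $S_n\subset T_n$ such that
$$
|S_n|=n^{1-o(1)},\qquad \max_{i\in S_n}|S_n(i,r)|\le n^{f(r)+o(1)}\quad\text{for each }r\in(0,1).
$$

\begin{cor}\label{count}
Suppose that $X_n\Rightarrow X$.
\begin{itemize}
\item[\rm(i)] Condition $(C_f)$ with $f(r)=(1-r)/(1+r)$ is sufficient for $(\ref{lln})$.
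\item[\rm(ii)] Condition $(C_f)$ with $f(r)=1-r$ is necessary for $(\ref{lln})$.
\item[\rm(iii)] Let the correlations be monotone, that is, $\rho_{ik}\le\min(\rho_{ij},\rho_{jk})$ for $i<j<k$, in every direction with $\sigma(\theta)>0$. Then $(C_f)$ with $f(r)=1-r$ is necessary and sufficient for $(\ref{lln})$.
\item[\rm(iv)] Let $\{X_n\}$ be stationary and put $A_n(r)=\{k\le n:\rho_{1k}\ge r\}$. Then $(\ref{lln})$ holds if and only if, for all $\theta$ with $\sigma(\theta)>0$ and all $r\in(0,1)$,
$$
|A_n(r)|\le n^{1-r+o(1)},\qquad w(A_n(r))\le(1-r+o(1))\,b(n).
$$
\end{itemize}
\end{cor}

For real fields the exponent in (i) is known. It comes from the second moment argument of \cite[Section 5]{Ch}, and appears for Gaussian estimation problems in \cite{NZ}.

\begin{remark}\label{brw}
The exponent in (ii) cannot be lowered at any $r$. Take independent $N(0,1)$ variables $\eta_{m,j}$, and put $X_1=\eta_{0,1}$ and
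$$
X_k=m^{-1/2}\sum_{l=0}^{m-1}\eta_{m,\lfloor k/2^l\rfloor},\qquad 2^m\le k<2^{m+1},\quad m\ge1 .
$$
This sequence lists the leaves of independent branching random walks. Its correlations are monotone and $|T_n(i,r)|\le n^{1-r}$, so (\ref{lln}) holds, as is classical for such walks. On the other hand, $T_n$ is covered by $O(n^r)$ subtrees, within each of which all correlations are at least $r$. Any set of $n^{1-o(1)}$ indices has at least $n^{1-r-o(1)}$ points in one of them.
\end{remark}

Without monotonicity the second inequality in (\ref{disp}) cannot be dropped.

\begin{prop}\label{example}
There is a real Gaussian sequence with $N(0,1)$ marginals such that $|T_n(i,r)|\le n^{1-r}$ for all $i\le n$ and $r\in[0,1]$, but $(\ref{lln})$ fails.
\end{prop}

We turn to sequences whose marginal laws need not converge. With $S$ running over the nonempty subsets of $\{1,\ldots,n\}$, and with Minkowski addition of sets, put
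$$
K_n=\co\bigcup_S\frac{b(|S|)}{|S|}\sum_{k\in S}\EE_k,\qquad
h_n(\theta)=\max_S\Big(b(|S|)\min_{k\in S}\sigma_k(\theta)\Big).
$$
Both depend only on the marginal laws. Let $h_{n,\ve}(\theta)$ be the same maximum over the $\ve$-dispersed sets $S\subset T_n$, or zero if there are none.

\begin{teo}\label{tight}
Let $\{X_n\}$ be a centered Gaussian sequence in $\BB$ whose marginal laws form a tight family. Then $\sup_{x\in W_n}\dist(x,K_n)=o(b(n))$ a.s. The relation
\begin{equation}\label{shape}
d(W_n,K_n)=o(b(n))\quad\text{a.s.}
\end{equation}
holds if and only if
\begin{equation}\label{crit}
h_n(\theta)-h_{n,\ve}(\theta)=o(b(n))\quad\text{for all }\theta\in\BB^*,\ \ve>0 .
\end{equation}
Condition $(\ref{decay})$ implies $(\ref{crit})$. Under $(\ref{crit})$, the sets $b(n)^{-1}W_n$ converge a.s. if and only if $h(\theta)=\lim_n h_n(\theta)/b(n)$ exists for every $\theta$, and then $h$ is the support function of the limit.
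\end{teo}

\begin{remark}
Let $\{a_l\}$ be dense in a centrally symmetric convex compact set $V$, and split $\mathbb N$ into sets $I_l$ of positive density. Put $X_k=\eta_ka_l$ for $k\in I_l$, with independent $N(0,1)$ variables $\eta_k$. Then $h(\theta)=\sup_l|\langle a_l,\theta\rangle|=M_V(\theta)$. In this way Theorem \ref{tight} yields the limit sets found in \cite{DP} and \cite{Dav}.
\end{remark}

Finally, it was asked in \cite{DP} for which functions $g$, and under which conditions on the covariance, a real sequence with $N(0,1)$ marginals satisfies $g(n)^{-1}W_n\to[-1,1]$. Theorem \ref{main} gives the condition for $g=b$. We do not obtain the corresponding condition for other $g$, but we can list all the functions which occur.

\begin{prop}\label{norm}
Let $g$ be a positive function on $\mathbb N$. A real Gaussian sequence with $N(0,1)$ marginals and $g(n)^{-1}W_n\to[-1,1]$ a.s. exists if and only if $g(n)\sim b(|A\cap[1,n]|)$ for some infinite set $A\subset\mathbb N$.
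\end{prop}

\section{Proofs}

Let $Z$ be the maximum of finitely many centered jointly Gaussian variables with variances at most $s^2$. Gaussian concentration (see \cite{Le}) states that $Ee^{\lambda(Z-EZ)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. Hence
\begin{equation}\label{conc}
\PP\{\pm(Z-EZ)\ge x\}\le e^{-x^2/(2s^2)},\qquad x>0,
\end{equation}
and, for any $L$ such maxima,
\begin{equation}\label{union}
E\max_{l\le L}Z_l\le\max_{l\le L}EZ_l+s\,b(L).
\end{equation}
In particular, $w(S)\le b(|S|)$. We also use a standard consequence of Ehrhard's inequality for convex sets \cite{Eh}: the function $x\mapsto\Phi^{-1}(\PP\{Z\le x\})$ is concave, $\Phi$ being the standard normal distribution function.

\medskip
\noindent{\it Proof of Theorem \ref{main} and Proposition \ref{real}.} We prove the proposition first and then pass to $\BB$.

\medskip
I. The real case. We omit the index $n$. For fixed $i$, the variables
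$$
\zeta_{ij}=\xi_j-\rho_{ij}\xi_i
$$
have variances $1-\rho_{ij}^2$ and are jointly independent of $\xi_i$. They describe the field around a point conditioned to be high. Studying it at a given correlation with that point is an idea from spin glass theory \cite{FP}. The disjoint events in the next proof are those of maximum likelihood decoding; see \cite{Za} for another link between decoding and expected maxima.

Let $u=u_n\to\infty$. Call a sequence of sets $S$ \emph{regular} if $b(|S|)\le u$ and
$$
w(S(i,r))\le(1-r+o(1))u\quad\text{uniformly in }i\in S,\ r\in[0,1].
$$
Regularity passes to nonempty subsets. Call $S$ \emph{$\delta$-separated} if $\rho_{ij}\le1-\delta$ for all distinct $i,j\in S$.

\begin{lem}\label{ehr}
Let $S$ be regular and $\delta$-separated, with $\delta>0$ fixed. Then, uniformly over nonempty $A\subset S$,
$$
b(|A|)^2\le u\,w(A)+o(u^2).
$$
\end{lem}

\begin{proof}
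It is enough to consider a subsequence, and sets $A=A_n$ along it, such that $b(|A|)^2/u^2\to a\in[0,1]$, and to show that $\liminf w(A)/u\ge a$.

Fix $t>1$ and $0<\eta<(t-1)\delta/3$. By (\ref{conc}), the following inequalities hold with probability tending to one, uniformly in $i\in S$:
$$
|\xi_i|\le\eta u,\qquad \max_{j\in S}\xi_j\le(1+\eta)u,\qquad
\max_{j\in S(i,r)}\xi_j\le(1-r+\eta)u,
$$
the last one for all multiples $r\in[0,1]$ of $\eta$. They imply $\xi_j\le(1-\rho_{ij}+2\eta)u$, and so $\zeta_{ij}\le(1-\rho_{ij}+3\eta)u$, for every $j\in S$. By the choice of $\eta$, for large $n$ each of the events
$$
F_i=\{\zeta_{ij}<(1-\rho_{ij})tu\ \text{ for all }j\in S\setminus\{i\}\}
$$
has probability at least $1/2$. The event $F_i$ is independent of $\xi_i$. On $F_i\cap\{\xi_i>tu\}$ we have $\xi_j<\xi_i$ for all $j\in S\setminus\{i\}$, so these intersections are disjoint. For $Z=\max_{i\in A}\xi_i$ we obtain
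$$
\tfrac12|A|\,(1-\Phi(tu))\le\PP\{Z>tu\}\le|A|\,(1-\Phi(tu)).
$$
Thus $\ln\PP\{Z>tu\}=-(t^2-a+o(1))u^2/2$, and for every $t>1$
$$
\psi_n(t):=u^{-1}\Phi^{-1}(\PP\{Z\le tu\})\ \to\ \psi(t):=\sqrt{t^2-a}.
$$

Let $q_nu$ be a median of $Z$. Since $Z$ has no atoms, $\psi_n(q_n)=0$, and by (\ref{conc}), $q_n=w(A)/u+o(1)$. For $1<t<t'$ and large $n$ we have $q_n<t$, and the concavity of $\psi_n$ gives
$$
\frac{\psi_n(t)}{t-q_n}\ge\frac{\psi_n(t')-\psi_n(t)}{t'-t}.
$$
Letting $n\to\infty$ and then $t'\downarrow t$, we get
$$
\liminf q_n\ge t-\frac{\psi(t)}{\psi'(t)}=\frac at .
$$
It remains to let $t\downarrow1$.
\end{proof}

For the rest of step I put $N=|T|$ and $u=b(N)$.

\begin{lem}\label{bad}
Fix $\ve\in(0,1)$. Let $D$ be the set of $i\in T$ such that $w(T(i,r))>(1-r+\ve)u$ for some $r\in[0,1]$. Then
$$
w(D)\le(1-\ve^2/10)u+O(1).
$$
\end{lem}

\begin{proof}
Put $\eta=\ve^2/10$. For $i\in D$ choose a corresponding $r=r_i$ and let $Z_i=\max_{j\in T(i,r)}\zeta_{ij}$. This variable is independent of $\xi_i$, and $EZ_i\ge(1-r+\ve)u-1$. By (\ref{conc}), uniformly in $i\in D$,
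$$
\PP\{Z_i<(1-r+\ve/2)u\}\le N^{-\ve^2/4+o(1)} .
$$
If $\xi_i\ge(1-\eta)u$ and $Z_i\ge(1-r+\ve/2)u$, then for some $j\in T(i,r)$
$$
\xi_j\ge r(1-\eta)u+(1-r+\ve/2)u\ge(1+\ve/4)u .
$$
Consequently,
$$
\PP\{\max_{i\in D}\xi_i\ge(1-\eta)u\}\le N^{1-(1+\ve/4)^2}+N^{1-(1-\eta)^2-\ve^2/4+o(1)} .
$$
The right side tends to zero because $2\eta<\ve^2/4$. The claim now follows from (\ref{conc}).
\end{proof}

\emph{Sufficiency.} A diagonal choice gives $\ve_n\to0$ and $\ve_n$-dispersed sets $S\subset T$ with $|S|\ge N^{1-\ve_n}$. They are regular. Fix $\delta\in(0,1)$ and take a maximal $\delta$-separated subset $S'\subset S$. The sets $S(i,1-\delta)$, $i\in S'$, cover $S$, so $|S'|\ge|S|^{1-\delta-\ve_n}$. Lemma \ref{ehr} yields
$$
w(T)\ge w(S')\ge(1-\delta-o(1))u .
$$
Since $\delta$ is arbitrary, $w(T)\sim u$.

\emph{Necessity.} Let $w(T)\sim u$. By (\ref{union}) and Lemma \ref{bad}, $w(T\setminus D)\sim u$ for each fixed $\ve$. Letting $\ve$ tend to zero slowly, we get sets $U\subset T$ with $w(U)\sim u$ and
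\begin{equation}\label{good}
w(T(i,r))\le(1-r+o(1))u\quad\text{uniformly in }i\in U,\ r\in[0,1].
\end{equation}
Fix $\delta\in(0,1/4)$ and take a maximal $\delta$-separated subset $S\subset U$. For each $j\in U$ there is $i\in S$ with $E(\xi_j-\xi_i)^2\le2\delta$. Hence $w(U)\le b(|S|)+\sqrt{2\delta}\,u$, and for large $n$
\begin{equation}\label{net}
b(|S|)\ge(1-2\sqrt\delta)u .
\end{equation}
By (\ref{good}), $S$ is regular. Lemma \ref{ehr} with $A=S(i,r)$ gives $|S(i,r)|\le N^{1-r+o(1)}$, uniformly in $i\in S$ and $r\in[0,1]$. Together with (\ref{good}) and (\ref{net}), this shows that for any given $\ve>0$ the set $S$ is $\ve$-dispersed and $|S|\ge N^{1-\ve}$, provided that $\delta$ is small enough and $n$ is large. Proposition \ref{real} is proved.

\medskip
II. The general case. Put $\mu_n(\theta)=E\max_{k\le n}\langle X_k,\theta\rangle$. As in \cite{DP14,DP}, we pass to support functions by a compactness argument.

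\begin{lem}\label{hull}
Let the laws of $X_k$ be tight. There is a symmetric convex compact set $C$ containing all $\EE_k$ such that, for any non-random convex compact sets $C_n\subset b(n)C$, the following holds.
\begin{itemize}
\item[\rm1)] If $\mu_n(\theta)\le M_{C_n}(\theta)+o(b(n))$ for each $\theta$, then $\sup_{x\in W_n}\dist(x,C_n)=o(b(n))$ a.s.
\item[\rm2)] $d(W_n,C_n)=o(b(n))$ a.s. if and only if $\mu_n(\theta)=M_{C_n}(\theta)+o(b(n))$ for each $\theta$.
\end{itemize}
\end{lem}

\begin{proof}
Choose a symmetric convex compact $C$ with $\PP\{X_k\in C\}\ge3/4$ for all $k$. Since $2\Phi(1)-1<3/4$, we have $\sigma_k\le M_C$, that is, $\EE_k\subset C$. Fernique's inequality \cite{Fe} gives $\PP\{X_k\notin tC\}\le e^{-ct^2}$ for $t\ge1$, with an absolute constant $c>0$. By the Borel--Cantelli lemma, there is a constant $L$ such that a.s. $X_k\in Lb(k)C$ for all large $k$. So a.s. all the sets $b(n)^{-1}W_n$, $n\ge2$, lie in one symmetric compact set.

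Give the unit ball of $\BB^*$ the weak$^*$ topology, in which it is compact and metrizable. For subsets $A$ of a symmetric compact set $C'$ we have $|M_A(\theta)-M_A(\theta')|\le M_{C'}(\theta-\theta')$, so their support functions are equicontinuous on this ball. Also $|\mu_n(\theta)-\mu_n(\theta')|\le b(n)M_C(\theta-\theta')$ by (\ref{union}). Thus the functions $M_{W_n}/b(n)$, $M_{C_n}/b(n)$ and $\mu_n/b(n)$ are a.s. equicontinuous.

Fix $\theta$ and $\ve>0$. Both $M_{W_n}(\theta)$ and $\mu_n(\theta)$ are non-decreasing in $n$, and $0\le\mu_n(\theta)\le M_C(\theta)b(n)$. Split $[2^m,2^{m+1})$ into $O(\sqrt m)$ intervals of integers on which $\lfloor\mu_n(\theta)\rfloor$ is constant. By (\ref{conc}), the probability that $|M_{W_n}(\theta)-\mu_n(\theta)|>\ve b(2^m)$ at one of their endpoints decreases exponentially in $m$. The Borel--Cantelli lemma and monotonicity give $M_{W_n}(\theta)-\mu_n(\theta)=o(b(n))$ a.s. Using a countable dense set and equicontinuity, we see that a.s. this holds uniformly in $\|\theta\|\le1$.

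By equicontinuity, the relations between $\mu_n$ and $M_{C_n}$ in the lemma are also uniform in $\|\theta\|\le1$ as soon as they hold pointwise. Both claims follow, because for convex compact sets
$$
\sup_{x\in A}\dist(x,A')=\sup_{\|\theta\|\le1}\big(M_A(\theta)-M_{A'}(\theta)\big).\qedhere
$$
\end{proof}

Now let $X_n\Rightarrow X$. The laws are tight, $X$ is centered Gaussian, $\sigma_k(\theta)\to\sigma(\theta)$, and hence $\EE\subset C$.

\smallskip
(a)$\Leftrightarrow$(b). The variances of $\langle X_k,\theta\rangle-\sigma(\theta)\xi_k$ tend to zero. So (\ref{union}) gives
$$
\mu_n(\theta)=\sigma(\theta)w(T_n)+o(b(n))\le\sigma(\theta)b(n)+o(b(n)).
$$
Apply Lemma \ref{hull} with $C_n=b(n)\EE$. Its first part shows that, whatever the dependence,
\begin{equation}\label{outer}
\max_{k\le n}\dist\big(X_k/b(n),\EE\big)\to0\quad\text{a.s.}
\end{equation}
Its second part shows that (a) holds exactly when $w(T_n)\sim b(n)$ for all $\theta$ with $\sigma(\theta)>0$. For such $\theta$ we have $|T_n|=n-O(1)$, so this is (b) by Proposition \ref{real}.

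\smallskip
(a)$\Rightarrow$(d). The case $X=0$ is immediate, so let $X\ne0$. Put
$$
N_n=|\{k\le n:X_k\in b(n)G\}|,\qquad t_0=\inf_{x\in G\cap\EE}|x|_H .
$$
Since $G$ is open, $t_0<1$.

The upper bound is trivial if $t_0=0$. Otherwise $G$ is disjoint from $t_0\EE$, and there is $\theta$ with $\langle x,\theta\rangle>t_0\sigma(\theta)$ on $G$. As $G$ meets $\EE$, we have $\sigma(\theta)>0$, and we may take $\sigma(\theta)=1$. For $2^m\le n<2^{m+1}$,
$$
N_n\le|\{k\le2^{m+1}:\ \langle X_k,\theta\rangle>t_0b(2^m)\}| .
$$
The expectation of the right side is at most $2^{m(1-t_0^2+o(1))}$. Markov's inequality and the Borel--Cantelli lemma give $\limsup\ln N_n/\ln n\le1-t_0^2$ a.s.

For the lower bound we mix the sequence with an independent copy $\{X_k'\}$. This device is taken from \cite{CDD}, where the level sets of real extremal fields are counted in probability. The vectors $e_\theta=E\langle X,\theta\rangle X$ are dense in $H$, and $\langle x,\theta\rangle=(x,e_\theta)_H$ for $x\in H$. So we can find $t\in(0,1)$, as close to $t_0$ as we wish, and $\theta$ with $\sigma(\theta)=|e_\theta|_H=1$, such that $te_\theta\in G$.

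Put $s=\sqrt{1-t^2}$. The sequence $\{tX_k+sX_k'\}$ has the law of $\{X_k\}$, so it satisfies (a). Let $k_n\le n$ maximize $\langle tX_k+sX_k',\theta\rangle$. Apply (\ref{outer}) to the sequence $(X_k,X_k')$ in $\BB\times\BB$. A.s. the points $(X_{k_n},X'_{k_n})/b(n)$ form a relatively compact set, and each limit point $(x,y)$ satisfies
$$
|x|_H^2+|y|_H^2\le1,\qquad t(x,e_\theta)_H+s(y,e_\theta)_H=1 .
$$
By the equality case of the Cauchy--Schwarz inequality,
\begin{equation}\label{pair}
(X_{k_n},X'_{k_n})/b(n)\to(te_\theta,se_\theta)\quad\text{a.s.}
\end{equation}

Choose an open ball $G'$ centered at $te_\theta$ such that $\lambda G'\subset G$ for all $\lambda$ close to $1$. Put $I_n=\{k\le n:X_k\in b(n)G'\}$ and fix $0<\alpha<\beta<s$. The set $I_n$ is independent of $\{X'_k\}$, and $\sigma_k(\theta)\to1$. A union bound therefore gives, for some $c>0$,
$$
\PP\Big\{|I_n|\le n^{\alpha^2},\ \max_{k\in I_n}\langle X_k',\theta\rangle>\beta b(n)\Big\}=O(n^{-c}).
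$$
By (\ref{pair}), the second inequality in this event holds a.s. for all large $n$. Hence a.s. $|I_{2^m}|>2^{m\alpha^2}$ for large $m$. For large $m$ we also have $N_n\ge|I_{2^m}|$ whenever $2^m\le n<2^{m+1}$. So $\liminf\ln N_n/\ln n\ge\alpha^2$ a.s., and $\alpha^2$ can be taken arbitrarily close to $1-t_0^2$.

\smallskip
(d)$\Rightarrow$(c)$\Rightarrow$(a). Cover $\EE$ by finitely many small open balls with centers in $\EE$. The limit in (d) is positive, so a.s. for large $n$ each ball contains a point $X_k/b(n)$ with $k\le n$. With (\ref{outer}) this gives (c). Taking convex hulls does not increase the Hausdorff distance, so (c) implies (a). \qed

\medskip
\noindent{\it Proof of Corollary \ref{count}.} Part (ii) follows from (b) by a diagonal choice of $\ve=\ve_n\to0$. The left sides of (\ref{disp}) are monotone in $r$. So, to verify (b) for sets of size $n^{1-o(1)}$, it suffices to check (\ref{disp}) with $o(1)$ in place of $\ve$ for each fixed $r\in(0,1)$, uniformly in $i$.

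(i) For $j\in S_n(i,r)$ the variance of $\zeta_{ij}$ is at most $1-r^2$. Hence
$$
w(S_n(i,r))\le1+\sqrt{1-r^2}\;b(|S_n(i,r)|)\le(1-r+o(1))b(n).
$$
The bound on the cardinality holds because $f(r)\le1-r$.

(iii) Split $S_n(i,r)$ into the indices $j\le i$ and $j>i$. Within each part all correlations are at least $r$. By Slepian's lemma, lowering the correlations of $N(0,1)$ variables does not decrease their expected maximum. Comparison with $\sqrt r\,\eta_0+\sqrt{1-r}\,\eta_j$, where the $\eta_j$ are independent $N(0,1)$, and (\ref{union}) give
$$
w(S_n(i,r))\le\sqrt{1-r}\;b(|S_n(i,r)|)+b(2)\le(1-r+o(1))b(n).
$$

(iv) Here $\rho_{ij}$ depends only on $|i-j|$, so shifts and reflections preserve $w$. Each $T_n(i,r)$ is the union of a shifted subset and a reflected subset of $A_n(r)$. By (\ref{union}), the stated conditions imply (b), with $T_n$ itself as the dispersed set.

Conversely, assume (\ref{lln}). For every $i\le2n$ the set $T_{2n}(i,r)$ contains a shifted or reflected copy of $A_n(r)$. So (\ref{good}), applied to $T_{2n}$, gives the bound on $w(A_n(r))$. Next, let $S\subset T_n$ be the regular $\delta$-separated set from (\ref{net}). Since
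$$
\sum_{|v|<n}|S\cap(A_n(r)+v)|=|S|\,|A_n(r)|,
$$
one of the sets $A=S\cap(A_n(r)+v)$ has at least $|S|\,|A_n(r)|/(2n)$ elements. As $w(A)\le w(A_n(r))$, Lemma \ref{ehr} gives $|A|\le n^{1-r+o(1)}$. By (\ref{net}), $|A_n(r)|\le n^{1-r+4\sqrt\delta+o(1)}$, and $\delta$ is arbitrary. \qed

\medskip
\noindent{\it Proof of Proposition \ref{example}.} Put $c=10^{-4}$, $\kappa=\frac29(1-c)\ln2$ and $p=1-\Phi(3)$. Since $\kappa=0.154\ldots$ and $p=0.00134\ldots$, we have
$$
\kappa e^{-9}<c\ln2,\qquad p\kappa>2c .
$$
Split $[2^m,2^{m+1})$ into blocks of $2^q$ integers, where $q=\lfloor\kappa m\rfloor$. All blocks are independent, and a block with $q=0$ is a single $N(0,1)$ variable. For $q\ge1$ label the indices of a block by $x\in\{-1,1\}^q$ and set
$$
\xi_x=\sqrt{\frac{1-c}{q}}\,\sum_{l=1}^q\eta_lx_l+\sqrt c\,z_x,
$$
with independent $N(0,1)$ variables $\eta_l,z_x$. Distinct labels which differ in $\tau q$ places have correlation $r$ given by $1-r=c+2(1-c)\tau$. For $0<r\le1-c$ define $\tau$ by this equation. Then, for $i\le n$ in such a block,
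$$
|T_n(i,r)|\le\sum_{l\le\tau q}\binom ql\le e^{9\tau q}(1+e^{-9})^q\le2^{(1-r)m}\le n^{1-r}.
$$
For the other values of $r$ the required bound is trivial.

Now take $\tau=p/2$, so that $1-r=c+(1-c)p$. Put $v=b(2^m)$ and note that $9q\sim(1-c)v^2$. Fix $x$ and let $J=\{l:\eta_lx_l\le-3\}$. The asymptotic relations that follow hold in probability as $m\to\infty$. We have $|J|\sim pq$, so changing the signs of exactly $\lfloor pq/2\rfloor$ coordinates in $J$ produces $2^{(p+o(1))q}$ labels $y$. Each has correlation at least $r$ with $x$. For all of them the first term of $\xi_y$ is at least
$$
(3p+o(1))\sqrt{(1-c)q}=((1-c)p+o(1))v .
$$
The $z_y$ are independent of $J$, so the largest of the second terms is $(\sqrt{cp\kappa}+o(1))v$. Since $\sqrt{cp\kappa}>1.4c$, (\ref{conc}) shows that for large $m$ the expected maximum over the labels having correlation at least $r$ with $x$ exceeds $(1-r+c/3)v$.

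Let $n+1$ be a large power of two. Then every $i\in[n^{1-c/10},n]$ belongs to the set $D$ of Lemma \ref{bad} with $\ve=c/5$. The remaining indices have expected maximum at most $\sqrt{1-c/10}\;b(n)$. By that lemma and (\ref{union}), $\limsup w(T_n)/b(n)<1$ along these $n$, so (\ref{lln}) fails. \qed

\medskip
\noindent{\it Proof of Theorem \ref{tight}.} Take $C$ from Lemma \ref{hull}. The sets $K_n$ are convex and compact, and $K_n\subset b(n)C$. Fix $\theta$ and omit it from the notation. We may assume that $s=\sup_k\sigma_k>0$. Put
$$
\us(A)=\min_{k\in A}\sigma_k,\qquad \ell_n=\max_{\emptyset\ne A\subset T_n}\us(A)w(A),
$$
with $\ell_n=0$ if $T_n$ is empty. We claim that
\begin{equation}\label{two}
\mu_n=\ell_n+o(b(n)),\qquad M_{K_n}=h_n+o(b(n)).
\end{equation}

For any $j\in A$ we have $\max_{A}\sigma_k\xi_k\ge\us(A)\max_A\xi_k-s|\xi_j|$, so $\mu_n\ge\ell_n-s$. Fix $\eta\in(0,s)$ and split $T_n$ into at most $L=\lceil s/\eta\rceil$ classes, in each of which $\sigma_k$ varies by at most $\eta$. The indices with $\sigma_k=0$ form one more class. By (\ref{union}),
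$$
\mu_n\le\ell_n+\eta b(n)+s\,b(L+1),
$$
which proves the first relation.

Next, $M_{K_n}=\max_S\bar\sigma(S)b(|S|)\ge h_n$, where $\bar\sigma(S)$ is the mean of $\sigma_k$ over $S$. If $\bar\sigma(S)>\eta$, at least $\eta|S|/s$ elements of $S$ satisfy $\sigma_k\ge\bar\sigma(S)-\eta$. As $b(xy)\le b(x)+b(y)$, we get
$$
M_{K_n}\le h_n+\eta b(n)+s\,b(s/\eta),
$$
which proves the second relation.

Since $\ell_n\le h_n$, the first assertion of the theorem follows from (\ref{two}) and Lemma \ref{hull}. They also show that (\ref{shape}) holds if and only if $h_n-\ell_n=o(b(n))$ for every $\theta$. Both $\ell_n$ and $h_{n,\ve}$ lie in $[0,h_n]$. So it remains to consider a subsequence on which $h_n\ge cb(n)$ for some $c>0$, and to show that along it $\ell_n\sim h_n$ if and only if $h_{n,\ve}\sim h_n$ for all $\ve>0$.

Suppose that $\ell_n\sim h_n$, and let $A_n$ attain $\ell_n$. From
$$
\ell_n=\us(A_n)w(A_n)\le\us(A_n)b(|A_n|)\le h_n
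$$
we get $|A_n|\to\infty$ and $w(A_n)\sim b(|A_n|)$. By Proposition \ref{real}, for each $0<\ve'<\min(\ve,1)$ we have $h_{n,\ve}\ge\sqrt{1-\ve'}\,\ell_n$ for large $n$. Hence $h_{n,\ve}\sim h_n$. Conversely, if this holds for all $\ve$, there are $\ve_n\to0$ and $\ve_n$-dispersed sets $S_n$ with $\us(S_n)b(|S_n|)\sim h_n$. Then $|S_n|\to\infty$, and Proposition \ref{real} gives $w(S_n)\sim b(|S_n|)$. Hence $\ell_n\sim h_n$.

Assume (\ref{decay}). Along a subsequence as above, a set attaining $h_n$ has $\us\ge c$, and its size tends to infinity. Let $S_n$ consist of the larger half of its elements. Then $\min S_n\to\infty$, so by (\ref{decay}) the sets $S_n(i,\ve)$ have bounded size. Thus $S_n$ is $\ve$-dispersed for large $n$, and $h_{n,\ve}\sim h_n$. This proves (\ref{crit}).

Finally, under (\ref{shape}) the sets $W_n/b(n)$ converge a.s. exactly when $K_n/b(n)$ converge, and the limits agree. By equicontinuity and completeness of the Hausdorff metric, this is equivalent to pointwise convergence of $M_{K_n}/b(n)$. The last assertion now follows from (\ref{two}). \qed

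\medskip
\noindent{\it Proof of Proposition \ref{norm}.} Given $A$, take $X_k=\eta_{|A\cap[1,k]|}$ with independent $N(0,1)$ variables $\eta_0,\eta_1,\ldots$, and apply (\ref{lln}) to these variables.

Conversely, let $g(n)^{-1}W_n\to[-1,1]$ a.s. Then $g(n)\to\infty$, since otherwise $X_1$ would be bounded by a constant. By (\ref{conc}), $\mu_n=E\max_{k\le n}X_k\sim g(n)$. Put
$$
a_n=\lceil e^{\mu_n^2/2}\rceil,\qquad N(n)=\min_{1\le l\le n}(a_l+n-l).
$$
Then $N(1)=1$, $N(n)\le a_n\le a_{n+1}$ and $N(n+1)=\min\{N(n)+1,a_{n+1}\}$. So the increments of $N$ are $0$ or $1$, and $N(n)=|A\cap[1,n]|$ for some $A\subset\mathbb N$.

From $N(n)\le a_n$ we get $b(N(n))\le\mu_n+b(2)$. If $l$ attains the minimum defining $N(n)$, then $\mu_l\le b(N(n))$ and $n-l\le N(n)$. Applying (\ref{union}) to $\{1,\ldots,l\}$ and $\{l+1,\ldots,n\}$, we get $\mu_n\le b(N(n))+b(2)$. Thus $g(n)\sim b(N(n))$, and $A$ is infinite. \qed

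\end{document}
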